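# Survey Bandits with Length Guarantees in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In a survey bandit, a policy chooses which of $d$ questions to ask each user before assigning an arm. Only $s$ unknown questions affect rewards. We show that if each question has $q$ possible answers, a polynomial-time policy attains $\sqrt T$ regret and asks $(qs)^{2s}$ questions per user on average, up to logarithmic factors. It needs no distributional assumption, no beta-min condition and no knowledge of $s$. Under a worst-case complexity hypothesis, the exponential dependence on $s$ is essentially optimal and the bound on the number of possible answers cannot be dropped, even for interactive surveys.

## 1 Introduction

Consider a clinic that personalizes treatment using a large bank of intake questions. A handful of them determine how patients respond. The clinic does not know which, and the others may be correlated with them in arbitrary and changing ways. It wants to learn good treatments without giving every patient the whole questionnaire.

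Krishnamurthy and Athey (2020) formalized this problem as *survey bandits*. With $K$ arms and $T$ users, their Ridge SurveyUCB has regret $\tilde O(d\sqrt{KT})$, given a lower bound on the nonzero coefficients (the beta-min condition). They demonstrate shorter surveys in simulations, but prove no bound on survey length.

There is a real obstacle to such a bound. Finding the relevant questions is variable selection on an arbitrary design, which is intractable even approximately. So how short can an efficient policy make the survey?

**Our contributions:** We answer this question for multiple-choice surveys, whose answers lie in $\{0,\dots,q-1\}$.

- **Short surveys with $\sqrt T$ regret (Theorem 1).** A polynomial-time policy asks $O((qs)^{2s}\log(dKT))$ questions per user on average, once $T\ge d$. It knows neither $s$ nor a beta-min parameter. On every fixed sequence of users its regret is $\tilde O(d\sqrt{KT}+dK^2)$, whether or not the model is sparse. Adaptively chosen users cost a further factor $\sqrt d$.
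- **A cap for every user (Theorem 2).** Given $s$, a second polynomial-time policy never asks more than $O(K(8qs)^{2s}\log^2T)$ questions. Its regret grows as $T^{3/4+\gamma}$ for any fixed $\gamma>0$.
- **A nearly matching lower bound (Theorem 3).** Assume the randomized Almost-Exponential Time Hypothesis. For yes/no questions, no efficient policy, even an interactive one, achieves average length $2^{s^{1-\epsilon}}\,\mathrm{polylog}(dT)$. For numerical answers, even $2^{\mathrm{poly}(s)}\,\mathrm{polylog}(dT)$ is impossible.

For yes/no questions, the length achievable in polynomial time is therefore $2^{s^{1\pm o(1)}}$, up to logarithmic factors.

Our policies avoid variable selection by never identifying the relevant questions. They learn a model that may involve all $d$ questions, and evaluate it on a small random sample of them. Sampling error would normally cause linear regret. With discrete answers it can be removed by rounding, even when the coefficients are arbitrary real numbers and the gaps between arms are arbitrarily small.

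**Related work:** Bouneffouf et al. (2017) study bandits with a fixed feature budget empirically. The closest theory concerns online sparse linear regression, in which few features of each example may be read.

Without conditions on the design, the known algorithms enumerate all $\binom ds$ supports (Foster et al., 2016; Cao et al., 2026). Polynomial-time algorithms assume restricted isometry, linear independence or compatibility (Kale et al., 2017; Ito et al., 2017; Li et al., 2025). Foster et al. (2016) prove hardness for a budget of $O(s\log d)$ features, and ask which assumptions make the problem tractable. Our Lemma 6 shows that, in the realizable case and with a larger budget, discreteness suffices. Foster et al. (2015) prove stronger hardness for finding a sparse *linear* predictor. Our lower bound must also cover nonlinear rules and adaptive questioning.

We use several known ideas. Learning sparse threshold rules by multiplicative updates goes back to Littlestone (1988). Sampling coordinates in proportion to their weights is standard in attribute-efficient regression (Hazan and Koren, 2012). Random audits resemble label-efficient prediction (Cesa-Bianchi and Lugosi, 2006, Chapter 6). Our use of Diophantine approximation is inspired by Frank and Tardos (1987). Other sources are credited where they are used.

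## 2 Preliminaries

### 2.1 Problem Setting

User $t\in[T]$ has a hidden vector $X_t$ of answers to $d$ questions. A *zero-shot* policy selects all its questions before seeing any of this user's answers. An *interactive* policy selects them one at a time. The policy then plays an arm $a_t\in[K]$ and observes the reward $Y_t(a_t)$. Given $X_t$, the past and the policy's coins, $Y_t(a)$ has mean
$$\mu_t(a)=X_t^{\mathsf T}\beta_a,$$
where the parameters $\beta_a\in\mathbb R^d$ are unknown. We take $T\ge2$.

**Users:** Users are *adaptive* if $X_t$ may depend on everything before step $t$. They are *oblivious* if $X_1,\dots,X_T$ is an arbitrary fixed sequence and the reward vectors are independent across steps.

**Target policy:** A policy that knew the parameters could act optimally by asking the questions in $\bigcup_a\mathrm{Supp}(\beta_a)$. Let $s\ge1$ be their number.

**Regret and length:** Let $\Delta_t(a)=\max_{a'}\mu_t(a')-\mu_t(a)$. The regret is $R_T=\sum_t\Delta_t(a_t)$. The total number of questions asked is $Q_T$.

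**Additional notation:** We write $z_t=X_t/q$ and $\|x\|_D=\sqrt{x^{\mathsf T}Dx}$. The length of an interval $I$ is $|I|$. The notation $\tilde O$ hides powers of $\log(dKTqb/\delta)$, where $\delta$ is the failure probability and $b$ is defined below.

### 2.2 Assumptions

**Assumption 1 (Multiple choice).** $X_t\in\{0,\dots,q-1\}^d$ for a known integer $q\ge2$.

This covers yes/no questions and rating scales. Unordered categories can be coded as yes/no indicators.

**Assumption 2 (Bounded rewards).** $Y_t(a)\in[0,1]$, and $\|\beta_a\|_1\le b$ for a known $b\ge1$.

Both assumptions are in force throughout.

## 3 Audits for Survey Bandits

Our first policy gives the full survey to a small random fraction of users. We call these steps *audits*. An ordinary bandit algorithm runs on the audits and certifies comparisons between arms. From the certified comparisons, the policy learns a rule that is cheap to evaluate on everyone else.

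### 3.1 Score Sheets

**Definition 1 (Score sheet).** A score sheet assigns a vector $V(a,a')=-V(a',a)\in\mathbb R^d$ to each pair of arms. Its weight is
$$\|V\|=\sum_{j=1}^d\max_{a,a'}|V_j(a,a')|.$$
It is *faithful* if $z_t^{\mathsf T}V(a,a')\ge1$ whenever $\mu_t(a)>\mu_t(a')$. Let $W_*$ be the larger of $1$ and the least weight of a faithful sheet.

The next lemma is the classical weight bound for threshold functions (Muroga et al., 1961).

**Lemma 1.** $W_*\le(qs)^s$.

*Proof.* Let $S$ be the set of $s$ relevant questions, and fix $a<a'$. For each $x\in\{0,\dots,q-1\}^S$, impose on $v\in\mathbb R^S$ the constraint $x^{\mathsf T}v\ge1$, $x^{\mathsf T}v\le-1$ or $x^{\mathsf T}v=0$, according to the sign of $x^{\mathsf T}(\beta_a-\beta_{a'})$.

The resulting polyhedron contains a large multiple of $\beta_a-\beta_{a'}$. It contains no line, because the unit vectors are among the $x$. It therefore has a vertex $v$, which solves $s$ independent integer equations with right sides in $\{0,\pm1\}$. Cramer's rule gives $|v_j|\le s!\,q^{s-1}$. Taking $V(a,a')=qv$ gives a faithful sheet of weight at most $s\cdot s!\,q^s\le(qs)^s$. ∎

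Often $W_*$ is much smaller. Suppose the entries of all differences $\beta_a-\beta_{a'}$ are integer multiples of a common unit, with multipliers at most $B$ in absolute value. Then $W_*\le qsB$, however small the unit is.

### 3.2 Auditors

**Definition 2 (Auditor).** An auditor is a bandit algorithm that sees all answers, publishes an interval $I_t(a)$ for each arm, and then plays an arm $a_t$. It has *rate* $\Lambda$ at confidence $\delta_0$ if, with probability at least $1-\delta_0$, there are numbers $\varepsilon_t\ge0$ such that for all of its steps $t$ and all arms $a$,
$$\mu_t(a)\in I_t(a),\qquad |I_t(a)|\le\tfrac12\Delta_t(a)+\varepsilon_t,\qquad \Delta_t(a_t)\le\varepsilon_t,\tag{1}$$
and the sum of $\varepsilon_t$ over its first $n$ steps is at most $\Lambda\sqrt n$ for every $n\le T$.

A poor arm is allowed a wide interval. This is why rarely played arms, which lengthen the surveys of SurveyUCB, cause no difficulty here.

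### 3.3 AuditSurvey

Set $\delta_0=\delta/(5d)$ and $H=16\ln d+4K^2$.

**Algorithm 1: AuditSurvey.** Run phases $W=1,2,4,\dots$, with audit probability $\rho=\min\{1,W^2/d\}$ and step size $\eta=1/(4W)$. Restart the auditor at the start of each phase. If $\rho=1$, hand all remaining users to the auditor.

Otherwise let $p$ be uniform on $[d]$ and set all $u_j(a,a')=0$. The identity $u_j(a',a)=-u_j(a,a')$ is maintained throughout. For each user $t$ of the phase:

1. Draw $n_W=\lceil8W^2\ln(K^2T/\delta_0)\rceil$ questions $J_1,\dots,J_{n_W}$ independently from $p$.
2. Independently, with probability $\rho$, audit the user and ask everything. Otherwise ask only the drawn questions.
3. Compute $S_t(a,a')=\frac1{n_W}\sum_i z_{t,J_i}u_{J_i}(a,a')$. Orient every pair of arms so that an arc $a\to a'$ implies $S_t(a,a')\ge0$. Let $k_t$ be an arm of maximum out-degree.
4. If there is no audit, play $k_t$ and move to the next user.
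5. On an audit, play the auditor's arm and give it the reward. Call an arc $a'\to a$ *refuted* if $I_t(a)$ lies strictly above $I_t(a')$. If there is such an arc, choose one and *update*, in this order and for all $j$:
$$p_j\propto p_j\exp\big(\eta z_{t,j}u_j(a,a')\big),\qquad u_j(a,a')\leftarrow\min\{1,\ u_j(a,a')+\eta z_{t,j}\}.$$
6. End the phase as soon as it has more than $HW^2$ updates.

This policy is zero-shot.

## 4 General Regret Analysis

The sampled comparisons can contain cycles, so no arm need beat all the others. The following lemma handles this.

**Lemma 2.** If (1) holds at an audit and no arc is refuted, then $\Delta_t(k_t)\le16\varepsilon_t$.

*Proof.* An unrefuted arc $a\to a'$ satisfies
$$\Delta_t(a)-\Delta_t(a')\le|I_t(a)|+|I_t(a')|\le\tfrac12\Delta_t(a)+\tfrac12\Delta_t(a')+2\varepsilon_t.$$
Hence $\Delta_t(a)\le3\Delta_t(a')+4\varepsilon_t$. In a tournament, a vertex of maximum out-degree reaches every vertex in at most two steps (Landau, 1953). Apply the inequality along such a path from $k_t$ to an optimal arm. ∎

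Call the sample at step $t$ *accurate* if, for every pair of arms,
$$\Big|S_t(a,a')-\sum_jp_jz_{t,j}u_j(a,a')\Big|\le\frac1{2W}.$$

**Lemma 3 (Number of updates).** Suppose all samples are accurate and all published intervals contain the true means. Then a phase with $W\ge W_*$ has at most $HW^2$ updates, and so never ends.

**Lemma 4 (General analysis).** Let $\iota=\ln(1/\delta_0)$, and let the auditor have rate $\Lambda$ at confidence $\delta_0$. With probability at least $1-\delta$,
$$R_T=O\big(\Lambda\sqrt{\iota dT}+dH\log(2d)+d\iota\big),\qquad Q_T=O\big(W_*^2\,T\log(dKT/\delta)+d\iota\big).$$

Appendix A proves Lemmas 3 and 4. The regret bound does not involve $W_*$, because a phase that allows more updates also audits proportionally more often.

## 5 Ridge and Layered AuditSurvey

We give two auditors. For a set $\Psi$ of observations $(X,Y)$ on one arm, define
$$D_\Psi=b^{-2}I+\sum_\Psi XX^{\mathsf T},\qquad \hat\beta_\Psi=D_\Psi^{-1}\sum_\Psi XY.$$
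Also let $\Gamma=d\ln(1+Tq^2b^2)$.

**Ridge auditor:** This is LinUCB with an enlarged bonus. Let $\Psi$ contain all past observations on arm $a$, and put
$$\hat\mu(a)=X_t^{\mathsf T}\hat\beta_\Psi,\qquad w(a)=\theta\|X_t\|_{D_\Psi^{-1}},\qquad \theta=1+\tfrac12\sqrt{\Gamma+2\ln(K/\delta_0)}.$$
Publish $\hat\mu(a)\pm w(a)$, with endpoints clipped to $[0,1]$. Play an arm maximizing $\hat\mu(a)+5w(a)$.

**Layered auditor:** This follows Auer (2002) and Chu et al. (2011), with an enlarged elimination threshold. Keep a separate data set for each arm $a$ and level $l\le L=\lceil\log_2T\rceil$. Compute $\hat\mu_l(a)$ and $w_l(a)$ from that set as above, replacing $\theta$ by
$$\theta'=1+\sqrt{\tfrac12\ln(2KLT/\delta_0)}.$$
For each user, start with all arms active and all intervals equal to $[0,1]$. For $l=1,\dots,L$:

- If some active arm has $w_l(a)>2^{-l}$, play the first such arm, store the observation at level $l$, and stop.
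- Otherwise set the interval of each active arm to $\hat\mu_l(a)\pm2^{-l}$. Deactivate the arms whose estimate is more than $6\cdot2^{-l}$ below the best active estimate.

If all levels are passed, play any active arm and store nothing.

**Lemma 5.** The ridge auditor has rate $\tilde O(d\sqrt K)$ for adaptive users. The layered auditor has rate $\tilde O(\sqrt{dK})$ for oblivious users.

Appendix B contains the proof. Lemmas 1, 4 and 5 together give our main result.

**Theorem 1 (AuditSurvey length and regret).** AuditSurvey uses $\mathrm{poly}(d,K,\log(T/\delta))$ arithmetic operations per step. Run it with the layered auditor for oblivious users, or with the ridge auditor for adaptive users. With probability at least $1-\delta$,
$$Q_T=O\big(W_*^2\,T\log(dKT/\delta)+d\log(2d/\delta)\big),\qquad\text{where } W_*\le(qs)^s,$$
and
$$R_T=\begin{cases}\tilde O(d\sqrt{KT}+dK^2)&\text{for oblivious users,}\\ \tilde O(d^{3/2}\sqrt{KT}+dK^2)&\text{for adaptive users.}\end{cases}$$

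The running time has no exponential dependence on $s$, since sampling is used only while $W^2<d$.

## 6 Capped Surveys

Some applications cannot give the full survey to anyone. Without audits there are no certified comparisons, so we estimate the means themselves.

Sampling $n$ questions evaluates a linear function only to precision about $n^{-1/2}$. We amplify this precision by rounding. For a suitable spacing $h$, a sparse vector $\beta$ is very close to $hv$ for an integer vector $v$. Since $hX^{\mathsf T}v$ is a multiple of $h$, rounding a rough estimate of $X^{\mathsf T}\beta$ recovers it exactly. Only the small remainder $\beta-hv$ must then be sampled. We repeat this at finer and finer scales, learning the spacing at each.

Suppose $s$ is known, and fix $\gamma\in(0,1/4)$. Set
$$P=(8qs)^s,\quad \omega=2^{\lceil2/\gamma\rceil},\quad \tau_l=\omega^{-l},\quad L=\lceil\log_\omega T\rceil,\quad n=\lceil2P^2\omega^2\ln(2T)\rceil.$$
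Let $[y]_h$ be a nearest multiple of $h$ to $y$.

A *draw* for $w\in\mathbb R^d$ picks a question $J$ with probability $|w_J|/\|w\|_1$ and returns $\|w\|_1\,\mathrm{sign}(w_J)z_{t,J}$. It returns $0$ if $w=0$. Its mean is $w^{\mathsf T}z_t$.

**Algorithm 2: Cascade (one copy per arm).** Level $l\in[L]$ holds a probability vector $\alpha^l\in\mathbb R^P$ and a vector $w^l\in\mathbb R^d$ with $\|w^l\|_1\le P\tau_{l-1}$. Both are initialized arbitrarily.

*Prediction.* Set $\hat y^0=0$. For $l=1,\dots,L$:

1. For each $N\in[P]$, set $\phi^l_N=[\hat y^{l-1}]_h$ with $h=8P\tau_{l-1}/N$.
2. Add the average of $n$ draws for $w^l$ to $(\alpha^l)^{\mathsf T}\phi^l$. Clip the result to $[0,1]$ to obtain $\hat y^l$.

Output $\hat y^L$.

*Update, when this arm is played with reward $Y$.* Pick a question $J$ uniformly from $[d]$. For each $l$, let $\tilde F^l$ be $(\alpha^l)^{\mathsf T}\phi^l$ plus one fresh draw for $w^l$. Take a projected gradient descent step on $(\alpha^l,w^l)$, with step size $1/\sqrt{dT}$ and gradient
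$$(\tilde F^l-Y)\,\big(\phi^l,\ d\,z_{t,J}e_J\big).$$

Every question, including those for a possible update, can be selected before the user arrives.

**Lemma 6 (Cascade error).** Suppose $P\le d$, and let $\mathcal E=P^2\sqrt d\,T^{1/2+2\gamma}$. Suppose the choice of arm does not use the current step's update draws. For adaptive users and every arm $a$,
$$\mathbb E\sum_{t:\,a_t=a}\big(\hat y_t^L(a)-\mu_t(a)\big)^2=O(\mathcal E).$$

With one arm, this is a polynomial-time algorithm for realizable online sparse linear regression on arbitrary discrete designs.

*CappedSurvey* combines the $K$ cascades by inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Let $\hat a$ have the largest prediction, and let $\zeta=\sqrt{T/\mathcal E}$. Each arm $a\ne\hat a$ is played with probability
$$\frac1{K+\zeta\,(\hat y^L(\hat a)-\hat y^L(a))},$$
and $\hat a$ is played otherwise.

**Theorem 2 (CappedSurvey length and regret).** Suppose $P\le d$. CappedSurvey is zero-shot, uses $\mathrm{poly}(d,K,\log T)$ arithmetic operations per step, and asks every user at most
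$$KL(n+1)+1=O_\gamma\big(K(8qs)^{2s}\log^2T\big)$$
questions. For adaptive users, $\mathbb E R_T=O(KPd^{1/4}T^{3/4+\gamma})$.

When $P>d$, the stated cap already permits the full survey. The proofs are in Appendix C. We do not know whether $\sqrt T$ regret is attainable in polynomial time under such a cap.

## 7 Limits of Interactive Surveys

Both theorems pay exponentially in $s$. We now show that this is essentially necessary, even if surveys are interactive, the beta-min condition holds, and much larger regret is tolerated.

**Hypothesis 1 (Randomized Almost-ETH).** For every $\gamma>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{m^{1-\gamma}})$.

Manurangsi (2026) proposed the deterministic version as a weaker replacement for the Exponential Time Hypothesis, after the latter was reported false. We need the randomized version.

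**Definition 3.** Let $C$ be a positive integer and $M=M(s,d,T)\ge1$. Consider an interactive policy for two arms that is given $d$, $T$ and an upper bound $s$ on the sparsity. It is *$C$-efficient with length $M$* if the following hold for all large $d$.

- Its total running time is at most $(dT)^C$.
- On every oblivious instance with $b=d$ whose nonzero coefficients have magnitude at least $1/2$, with probability at least $3/4$,
$$R_T\le d^CT^{1-1/C}\qquad\text{and}\qquad Q_T\le MT+d^CT^{1-1/C}.$$

**Theorem 3 (Lower bound on length).** Assume Hypothesis 1, and fix $C$ and $\epsilon\in(0,1)$. No policy is $C$-efficient with length $M$ in either of the following cases:

- (a) $q=2$ and $\log_2M=s^{1-\epsilon}+(\log_2dT)^{1-\epsilon}$;
- (b) $q=d$ and $\log_2M=s^{C}+(\log_2dT)^{1-\epsilon}$.

Case (b) applies in particular to policies for real-valued answers.

The obstruction is computational. The exponential-time regression algorithm of Foster et al. (2016) reads $s+2$ features and has regret $\mathrm{poly}(d)\sqrt T$. One copy per arm, trained on uniform exploration rounds, meets the regret requirement for large $C$ with $O(s)$ questions.

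The proof uses matrices that either have a very sparse null vector or have no moderately sparse approximate null vector.

**Lemma 7 (Hard matrices).** Fix $\kappa\in(0,1/60]$. A randomized reduction maps a 3-CNF formula with $m$ clauses to an integer $n\in[m,\ m\,\mathrm{polylog}\,m]$ and a matrix $A$ whose columns have norm $\sqrt2$. It takes time $2^{O(n^{1-\kappa/2})}$. Let $r=\lfloor2^{n^{1-5\kappa}}\rfloor$. With probability $1-o(1)$:

- If the formula is satisfiable, then $Aw=0$ for some nonzero $w$ with entries in $\{0,\pm1\}$, entry sum zero, and $O(n^{28\kappa})$ nonzero entries.
- If it is unsatisfiable, then $\|Aw\|_2\ge\|w\|_1/(2r)$ for every real $w$ with at most $r$ nonzero entries.

We turn the columns of $A$ into Gaussian measurements and offer their digits as questions. Appendices D and E give the proofs.

## A Proofs for General Regret Analysis

We use two standard bounds.

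- Exponential weights on $d$ experts, with step size $\eta$ and gains in $[-1,1]$, has regret at most $(\ln d)/\eta+\eta M/2$ after $M$ steps (Cesa-Bianchi and Lugosi, 2006).
- Projected gradient steps of size $\eta$, started at $x_1$ with gradients $g_i$, have linear regret at most $\|x_1-x^*\|_2^2/(2\eta)+\frac\eta2\sum_i\|g_i\|_2^2$ against any feasible $x^*$ (Zinkevich, 2003).

### A.1 Proof of Lemma 3

Suppose the phase has made $M\ge1$ updates. Let update $i$ concern the refuted arc $a_i'\to a_i$ and the scaled answers $z_i$. Let $p^i$ and $u^i$ be the state before it, and put $g_{ij}=z_{ij}u^i_j(a_i,a_i')$. The sampled score of $(a_i,a_i')$ was at most zero, so accuracy gives
$$\sum_jp^i_jg_{ij}\le\frac1{2W}.\tag{2}$$

Take a faithful sheet $V$ of weight at most $W$. The intervals are correct, so $a_i$ is strictly better than $a_i'$ for this user. In particular $V\ne0$.

Write $v_j=\max_{a,a'}|V_j(a,a')|$, $p^*_j=v_j/\|V\|$ and $u^*_j=V_j/v_j$, with $u_j^*=0$ if $v_j=0$. Faithfulness gives
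$$\sum_jp^*_jz_{ij}u^*_j(a_i,a_i')=\frac{z_i^{\mathsf T}V(a_i,a_i')}{\|V\|}\ge\frac1W.\tag{3}$$

For each $j$, the vector $u_j$ follows projected gradient ascent on $[-1,1]^{\binom K2}$. It starts at zero, and the gradients have norm at most one. Therefore
$$\sum_iz_{ij}u_j^*(a_i,a_i')-\sum_ig_{ij}\le\frac{K^2}{4\eta}+\frac{\eta M}2.$$
Average this inequality with weights $p^*_j$, and add the exponential-weights bound for the gains $g_{ij}$. Together with (2) and (3), this yields
$$\frac MW-\frac M{2W}\le\frac{\ln d+K^2/4}{\eta}+\eta M.$$
Substituting $\eta=1/(4W)$ gives $M\le HW^2$. ∎

### A.2 Proof of Lemma 4

**The good event.** There are at most $d$ phases, and also at most $O(\log 2d)$. By Hoeffding's inequality, a given pair of arms at a given step violates accuracy with probability at most $2e^{-n_W/(8W^2)}\le2\delta_0/(K^2T)$. So all samples are accurate with probability at least $1-\delta_0$.

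In each phase, the auditor's guarantee fails with probability at most $\delta_0$. For adaptive users this is immediate. For oblivious users, condition on the history at the start of the phase, and draw that phase's audit coins for all remaining steps in advance. The auditor then faces a fixed sequence of users with independent rewards. Its choices do not depend on $p$ or $u$, and the phase uses a prefix of its run.

Let $Z_t$ indicate an audit, and let $\rho_t$ be its conditional probability. Suppose $g_t\in[0,1]$ is determined before this coin is tossed. Then, conditionally,
$$\mathbb Ee^{g_tZ_t}\le e^{2\rho_tg_t},\qquad \mathbb Ee^{-g_tZ_t}\le e^{-\rho_tg_t/2}.$$
By Markov's inequality for the corresponding supermartingales, each of the following holds with probability at least $1-\delta_0$:
$$\sum_tg_tZ_t\le2\sum_t\rho_tg_t+\iota,\qquad\quad \sum_t\rho_tg_t\le2\sum_tg_tZ_t+2\iota.\tag{4}$$
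Apply the first with $g_t=1$, and also with $g_t$ equal to the indicator of each phase. Apply the second with $g_t$ equal to $\Delta_t(k_t)$ times the indicator of each phase that has $\rho<1$. The total failure probability is at most $(3d+2)\delta_0\le\delta$. Assume from now on that nothing fails.

**Length.** By Lemma 3, $W<2W_*$ throughout. Also $d\rho_t\le W^2$ in every phase. Each step asks at most $n_W+dZ_t$ questions, so the first inequality of (4) gives the bound on $Q_T$.

**Regret.** If $T<d$, then $R_T\le d$. So assume $T\ge d$.

Consider a phase with $\rho=W^2/d<1$. It has $n\le2\rho T+\iota\le3\iota\rho T$ audits. At most $HW^2+1$ of them contain a refuted arc. By Lemma 2, the sum of $\Delta_t(k_t)$ over its audits is at most $HW^2+1+16\Lambda\sqrt n$.

The second inequality of (4) transfers this bound to all steps of the phase. Adding the auditor's own regret, the regret of the phase is at most
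$$\frac2\rho\big(HW^2+1+16\Lambda\sqrt n+\iota\big)+\Lambda\sqrt n=O\Big(dH+\frac{d\iota}{W^2}+\frac{\Lambda\sqrt{\iota dT}}W\Big).$$
A phase with $\rho=1$ has regret at most $\Lambda\sqrt T$. Summing over $W=1,2,4,\dots$ completes the proof. ∎

## B Proof of Lemma 5

The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) states that, for each data set,
$$\sum\min\{1,\|X\|^2_{D^{-1}}\}\le2\Gamma.\tag{5}$$
The sum is over the stored observations, and $D$ is the matrix just before each is stored.

### B.1 Ridge Auditor

The noise is conditionally $\frac12$-sub-Gaussian. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta_0$ we have $\|\hat\beta_\Psi-\beta_a\|_{D_\Psi}\le\theta$ for all arms and steps. Hence $|\hat\mu(a)-\mu_t(a)|\le w(a)$, and every arm $a$ satisfies
$$\mu_t(a)+4w(a)\le\hat\mu(a)+5w(a)\le\hat\mu(a_t)+5w(a_t)\le\mu_t(a_t)+6w(a_t).$$
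It follows that $2w(a)\le\frac12\Delta_t(a)+3w(a_t)$. Taking $a$ optimal also gives $\Delta_t(a_t)\le6w(a_t)$.

Interval lengths and gaps are at most one, so (1) holds with $\varepsilon_t=\min\{1,6w(a_t)\}$. By (5) and Cauchy–Schwarz, the rate is $6\theta\sqrt{2K\Gamma}$.

### B.2 Layered Auditor

Fix a level $l$. The users, together with the observations stored below level $l$, determine which steps are stored at level $l$ and for which arms. Conditioning on the lower-level records constrains only the rewards of steps stored at those lower levels. The rewards stored at level $l$ therefore remain independent, with their original means.

For a level-$l$ data set of arm $a$, with matrix $D$,
$$X_t^{\mathsf T}(\hat\beta-\beta_a)=\sum_i(X_t^{\mathsf T}D^{-1}X_i)\big(Y_i-\mu_i(a)\big)-b^{-2}X_t^{\mathsf T}D^{-1}\beta_a.$$
The squared coefficients in the sum add up to at most $\|X_t\|^2_{D^{-1}}$. The last term is at most $\|X_t\|_{D^{-1}}$ in magnitude. By Hoeffding's inequality and a union bound, with probability at least $1-\delta_0$ we have $|\hat\mu_l(a)-\mu_t(a)|\le w_l(a)$ for all $t,a,l$.

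On this event:

- An optimal arm is never deactivated.
- An arm deactivated at level $l$ has gap above $4\cdot2^{-l}$, and its interval has length $2\cdot2^{-l}$.
- An arm that survives level $l$ has gap at most $8\cdot2^{-l}$.

Let $l_t$ be the stopping level, with $l_t=L+1$ if all levels are passed. Then (1) holds with $\varepsilon_t=16\cdot2^{-l_t}$.

If $l_t\le L$, then $2^{-l_t}\le\theta'\min\{1,\|X_t\|_{D^{-1}}\}$ for the data set receiving the observation. Otherwise $2^{-l_t}\le1/T$. Applying (5) to the $KL$ data sets gives the rate $16(\theta'\sqrt{2KL\Gamma}+1)$. ∎

## C Proofs for Capped Surveys

### C.1 Proof of Lemma 6

Fix the arm, and write $\beta$ and $\mu$ for its parameter and mean. All sums run over the steps on which it is played. Define
$$F^l=(\alpha^l)^{\mathsf T}\phi^l+(w^l)^{\mathsf T}z,\qquad E_l=\mathbb E\sum(F^l-\mu)^2,\qquad E_0=0.$$
A draw at level $l$ has magnitude at most $P\omega\tau_l$. By Hoeffding's inequality, at each step
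$$|\hat y^l-\mu|\le|F^l-\mu|+\tau_l\tag{6}$$
except with probability $1/T$. In all cases $|\hat y^l-\mu|\le1$.

**A comparator for level $l$.** Dirichlet's theorem states that for any $x\in\mathbb R^s$ and positive integer $Q$, some $N\in[Q^s]$ puts every $Nx_j$ within $1/Q$ of an integer. Apply it to the relevant coordinates of $\beta/(8P\tau_{l-1})$, with $Q=8qs$.

We obtain $N\in[P]$, a spacing $h=8P\tau_{l-1}/N\ge8\tau_{l-1}$, and $v\in\mathbb Z^d$ such that $w^*=q(\beta-hv)$ satisfies
$$\|w^*\|_1\le h/8\le P\tau_{l-1}.$$
So $(e_N,w^*)$ is a feasible parameter for level $l$, and it does not depend on the data. Its prediction is $G=[\hat y^{l-1}]_h+z^{\mathsf T}w^*$, whereas
$$\mu=hX^{\mathsf T}v+z^{\mathsf T}w^*,\qquad X^{\mathsf T}v\in\mathbb Z,\qquad|z^{\mathsf T}w^*|\le h/8.$$

Let $e=|\hat y^{l-1}-\mu|$. There are two cases.

- If $e<3h/8$, rounding returns $hX^{\mathsf T}v$, so $G=\mu$. This always happens for $l=1$, where $h\ge8$.
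- If $e\ge3h/8$, then $|G-\mu|\le e+h/2+h/8\le8e/3$. Also $\tau_{l-1}\le h/8\le e/3$. So (6) at level $l-1$ implies $e\le\frac32|F^{l-1}-\mu|$, and hence $|G-\mu|\le4|F^{l-1}-\mu|$.

The expected number of failures of (6) at level $l-1$ is at most one. Each contributes at most $(8/3)^2<8$. Therefore
$$\mathbb E\sum(G-\mu)^2\le16E_{l-1}+8.\tag{7}$$

**Competing with the comparator.** Condition on the past, the user, the prediction draws and the chosen arm. Then $\tilde F^l$, $Y$ and $J$ are independent, and the gradient has mean $(F^l-\mu)(\phi^l,z)$.

Zero is a multiple of every spacing, so each $\phi^l_N$ lies in $[0,2]$. The gradient's expected squared norm is thus at most $(P+2)^2(4P+d)=O(P^2d)$. The feasible set has diameter $O(P)$. The projected gradient bound now gives
$$\mathbb E\sum(F^l-\mu)(F^l-G)=O(P^2\sqrt{dT}).$$
We also have $2(F^l-\mu)(F^l-G)\ge(F^l-\mu)^2-(G-\mu)^2$. Combining these with (7),
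$$E_l\le16E_{l-1}+O(P^2\sqrt{dT}).$$
Since $16^L\le16T^{2\gamma}$, it follows that $E_L=O(\mathcal E)$. Finally, (6) and $\tau_L\le1/T$ give
$$\mathbb E\sum(\hat y^L-\mu)^2\le2E_L+2/T+1=O(\mathcal E).\qquad∎$$

### C.2 Proof of Theorem 2

Each of the $KL$ levels needs $n+1$ draws, and there is one uniform question. This gives the cap. The running time is polynomial because $P\le d$.

By Lemma 3 of Foster and Rakhlin (2020), the inverse-gap distribution $\pi$ satisfies, for any means and predictions,
$$\sum_a\pi(a)\Delta_t(a)\le\frac{2K}\zeta+\frac\zeta4\sum_a\pi(a)\big(\hat y^L_t(a)-\mu_t(a)\big)^2.$$
Sum over $t$ and apply Lemma 6 to each arm. This gives
$$\mathbb ER_T=O(KT/\zeta+\zeta K\mathcal E)=O(K\sqrt{T\mathcal E})=O(KPd^{1/4}T^{3/4+\gamma}).\qquad∎$$

## D Proof of Lemma 7

Throughout, $n$ is sufficiently large. We combine two published results: Dinur's nearly linear PCP theorem (Dinur, 2007), and Manurangsi's biclique count (Manurangsi, 2026, Lemma 9 and equation (1)). Together they give the following statement.

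> There is a constant $\lambda\in(0,1]$ with this property. From a 3-CNF formula with $m$ clauses one can compute in polynomial time an integer $n\in[m,\ m\,\mathrm{polylog}\,m]$. For any $\ell\in[n^{4/5},n/2]$, one can then build a graph on $2^\ell\binom n\ell$ vertices, in time polynomial in its size. If the formula is satisfiable, the graph has a clique of size $\binom n\ell$. Otherwise, for every $t$, it has at most $2^{4n}\big(2^{-\lambda\ell^2/n}\binom n\ell\big)^{2t}$ copies of $K_{t,t}$.

Here $n$ is the number of variables of the PCP formula. Taking disjoint copies of that formula ensures $n\ge m$.

Set
$$\ell=\lceil n^{1-\kappa}\rceil,\qquad g=\lambda\ell^2/n=\Theta(n^{1-2\kappa}),\qquad t=\lceil5n/g\rceil=O(n^{2\kappa}),\qquad D=\lceil n^{5\kappa}\rceil.$$
The graph has at most $(2n)^\ell\le2^{n^{1-\kappa/2}}$ vertices.

### D.1 Making Small Subgraphs Sparse

First keep each vertex independently with probability $2^{g/2}/\binom n\ell$, as in Chalermsook et al. (2017). In the unsatisfiable case, the expected number of surviving copies of $K_{t,t}$ is at most $2^{4n-gt}\le2^{-n}$. So we may assume in that case that none survives.

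Then keep each remaining vertex independently with probability $2^{-g/4}$. Call the resulting graph $\mathcal G$.

In the satisfiable case, the surviving part of the clique has binomial size with mean $2^{g/4}$. With probability $1-o(1)$, it contains two disjoint sets, each with at least $2^{n^{1-3\kappa}}$ vertices.

In the unsatisfiable case, we claim that the following holds with probability $1-o(1)$:

(∗) Every nonempty set of at most $2r$ vertices of $\mathcal G$ contains a vertex with fewer than $D$ neighbors in the set.

To prove this, we count the $j$-vertex sets of minimum induced degree at least $D$ before the second sampling. We use a random-order argument from target set selection (Ackerman et al., 2010).

Order such a set uniformly at random. Call a vertex *free* if fewer than $t$ of its neighbors precede it. Each vertex is free with probability at most $t/D$, so some order has at most $jt/D$ free vertices. Every other vertex is a common neighbor of $t$ earlier vertices. Since the graph has no $K_{t,t}$, any $t$ vertices have fewer than $t$ common neighbors.

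We can therefore describe the set by listing:

- the free positions;
- the vertices in those positions;
- for each other position, $t$ earlier positions and one of their common neighbors.

The number of such sets is thus at most
$$\big(2\cdot2^{nt/D}\cdot t\,j^t\big)^j.$$
For $j\le2r$, the logarithm of the base is $O(n^{1-3\kappa})=o(g)$. Each set survives the second sampling with probability $2^{-gj/4}$. The expected number of survivors is at most $\sum_{j\ge1}2^{-gj/8}=o(1)$, which proves (∗).

### D.2 The Matrix

Let $h=128D^2n$. Give each vertex $v$ an independent uniform codeword $c(v)\in\{\pm h^{-1/2}\}^h$. By Hoeffding's inequality, a given pair violates
$$|\langle c(u),c(v)\rangle|\le\frac1{4D}\tag{8}$$
with probability at most $2e^{-4n}$. So with probability $1-o(1)$, (8) holds for all distinct $u,v$.

The matrix $A$ has a block of $h$ rows for each vertex of $\mathcal G$, and a column for each edge. Column $uv$ contains $c(v)$ in block $u$, $c(u)$ in block $v$, and zeros elsewhere. A related encoding of edges over finite fields appears in Bhattacharyya et al. (2021).

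**Satisfiable case.** Let $j=\lceil n^{14\kappa}\rceil$. Each of the two disjoint parts of the clique has at least $2^{n^{1+11\kappa}/2}$ subsets of size $j$. A sum of $j$ codewords takes at most $(j+1)^h=2^{O(n^{1+10\kappa}\log n)}$ values. So within each part, two distinct subsets have the same sum.

Subtracting their indicator vectors gives nonzero vectors $\sigma$ on the first part and $\sigma'$ on the second. Each has entries in $\{0,\pm1\}$, at most $2j$ nonzero entries, and entry sum zero. Moreover,
$$\sum_u\sigma_uc(u)=\sum_v\sigma'_vc(v)=0.$$
Set $w_{uv}=\sigma_u\sigma'_v$ on the edges between the two parts, and $w=0$ elsewhere. Every block of $Aw$ vanishes. The entries of $w$ sum to zero, and at most $4j^2$ of them are nonzero.

**Unsatisfiable case.** Let $w$ be supported on at most $r$ edges. Using (∗), repeatedly remove an endpoint of degree below $D$, and orient its remaining support edges away from it. Every out-degree is then below $D$.

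Let $y$ have block $u$ equal to $\sum_{v:\,u\to v}\mathrm{sign}(w_{uv})c(v)$. Then $\|y\|_2\le r$.

For a support edge $u\to v$, the inner product of $y$ with column $uv$ equals $\mathrm{sign}(w_{uv})$ plus at most $2D$ signed inner products of distinct codewords. By (8), these contribute at most $1/2$ in magnitude. Hence
$$r\|Aw\|_2\ge\langle y,Aw\rangle\ge\|w\|_1/2.\qquad∎$$

## E Proof of Theorem 3

Suppose such a policy exists. Apply Lemma 7 with $\kappa=\epsilon/(60C)$, and assume that its conclusion holds. Let $k=O(n^{28\kappa})$ bound the support size of the null vector. Set
$$d=2^{\lceil n^{1-\kappa/3}\rceil},\qquad T=d^{C(C+3)},\qquad B=\lceil\log_qT^2\rceil,\qquad s=2kB+1.$$
Then $A$ has $d^{o(1)}$ rows and columns, and $d^CT^{1-1/C}=T/d^3$.

In case (a), $s\le n^{1+30\kappa}$. In case (b), $B=O(1)$ and $s\le n^{30\kappa}$. In both cases $\log_2M\le2n^{1-\epsilon/2}$, so $M=o(r)$. Also $r=o(d)$.

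### E.1 The Test

Fix a column $e_0$. For each user, draw a standard Gaussian vector $G$ and an independent standard Gaussian scalar $\xi$. For every column $A_e$, put
$$Z_e=\langle A_e,G\rangle+\frac\xi d\,\mathbf 1\{e=e_0\},\qquad U_e=\frac12+\frac{Z_e}{2d}.$$

Offer each of the first $B$ base-$q$ digits of each $U_e$ as two identical questions. Use zero digits if $U_e\notin[0,1)$. Add one question whose answer is always $1$, and pad to $d$ questions with answers that are always $0$.

Rewards are Bernoulli. Arm 1 has mean $1/2$. Arm 2 has mean $1/2+\xi/(2d^2)$, clipped to $[0,1]$. This process can be simulated in time $\mathrm{poly}(d)$, up to total variation error $o(1)$.

Run the policy. Let $\sigma_t=1$ if it plays arm 2 at step $t$, and $\sigma_t=-1$ otherwise. The test *passes* if the policy respects its time limit and
$$Q_T\le2MT\qquad\text{and}\qquad\sum_t\sigma_t\xi_t\ge T/2.$$

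### E.2 Satisfiable Case

Let $w$ be the null vector, and take $e_0$ with $w_{e_0}=1$. Since $Aw=0$ and $\sum_ew_e=0$,
$$\sum_ew_eU_e=\frac\xi{2d^2}.$$
With probability $1-o(1)$, all $|Z_e|$ and $|\xi|$ are below $d$ for all users. Condition on such a sequence of users.

Define a linear instance on these users as follows. Both arms give coefficient $1/2$ to the constant question. For each $e$ in the support of $w$ and each $i\le B$, arm 2 gives coefficients $1+w_eq^{-i}$ and $-1$ to the two copies of digit $i$ of $U_e$. All other coefficients are zero. Rewards are independent Bernoulli variables.

Truncating $U_e$ to $B$ digits changes it by at most $T^{-2}$. Hence
$$\Big|\mu_t(2)-\mu_t(1)-\frac{\xi_t}{2d^2}\Big|\le\frac k{T^2}.\tag{9}$$
In particular, the means lie in $[0,1]$. The instance is oblivious and has sparsity at most $s$. Its nonzero coefficients have magnitude at least $1/2$, and $\|\beta_a\|_1\le d$. So on this instance, with probability at least $3/4$, the policy has $R_T\le T/d^3$ and $Q_T\le2MT$.

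By (9), the regret at step $t$ is at least $(|\xi_t|-\sigma_t\xi_t)/(4d^2)-k/T^2$. On the event above, therefore,
$$\sum_t(|\xi_t|-\sigma_t\xi_t)\le4d^2\Big(\frac T{d^3}+\frac kT\Big)=o(T).$$
With probability $1-o(1)$ over the users, $\sum_t|\xi_t|\ge3T/4$. Finally, (9) lets us couple the simulated rewards with those of the linear instance, except with probability $k/T$. So the test for this $e_0$ passes with probability at least $3/4-o(1)$.

### E.3 Unsatisfiable Case

Fix any $e_0$. For a set $S\ni e_0$ of at most $r$ columns, Lemma 7 gives
$$\begin{aligned}\mathrm{Var}\big(\xi\mid (Z_e)_{e\in S}\big)&=\min_{\mathrm{Supp}(w)\subseteq S}\Big[\|Aw\|_2^2+\Big(1-\frac{w_{e_0}}d\Big)^2\Big]\\&\ge\min_{x\in\mathbb R}\Big[\frac{x^2}{4r^2}+\Big(1-\frac xd\Big)^2\Big]\ \ge\ 1-\frac{4r^2}{d^2}.\end{aligned}\tag{10}$$

Let $m_t$ be the number of questions asked at step $t$. Condition on the past and on the policy's coins. Form a transcript $\mathcal T$ consisting of $Z_{e_0}$ and the exact value of every $Z_e$ touched by the first $r-1$ questions. This transcript determines $\sigma_t\mathbf 1\{m_t<r\}$.

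Each measurement in $\mathcal T$ is selected using only earlier measurements. So, given $\mathcal T$, the Gaussian pair $(G,\xi_t)$ has the same conditional law as if those columns had been fixed in advance. By (10) and the law of total variance,
$$\mathbb E\big[(\mathbb E[\xi_t\mid\mathcal T])^2\big]\le\frac{4r^2}{d^2}.$$
It follows that $\sigma_t\xi_t\mathbf 1\{m_t<r\}$ has conditional mean at most $2r/d=o(1)$ in magnitude, and conditional second moment at most one. By Chebyshev's inequality for martingales, the sum of these terms is at most $T/4$ with probability $1-o(1)$.

With probability $1-o(1)$ we also have $\sum_t\xi_t^2\le2T$. If $Q_T\le2MT$, then at most $2MT/r$ steps have $m_t\ge r$. By Cauchy–Schwarz, these steps contribute at most $2T\sqrt{M/r}=o(T)$ to $\sum_t\sigma_t\xi_t$. So the test passes with probability $o(1)$, uniformly in $e_0$.

### E.4 Deciding Satisfiability

Run the test $d$ times for each column $e_0$. Declare the formula satisfiable if, for some column, a majority of the runs pass. By Hoeffding's inequality and a union bound over the columns, the answer is correct with probability $1-o(1)$.

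The running time is
$$\mathrm{poly}(d)=2^{O(n^{1-\kappa/3})}=O\big(2^{m^{1-\kappa/4}}\big),$$
which contradicts Hypothesis 1. ∎
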